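\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\zz}{\mathbb{Z}}

\title{A smoothing threshold for convergence of the Poincar\'{e} constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of $n$ IID bounded real random variables may have infinite Poincar\'{e}
constant, but adding an independent normal makes the constant finite. We ask
how small this normal can be if the ratio of the Poincar\'{e} constant to the
variance is to tend to 1. For noise of variance $c/\log n$, we find the exact
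power of $n$ at which the constant grows, and a critical value $c_*$ depending
only on the support of the summands. For $c<c_*$ the ratio diverges, and for
$c>c_*$ it tends to 1 if and only if a weak Diophantine condition holds. When
the support is $\{0,1,\sqrt2\}$, we obtain $c_*=3/2-\sqrt2$. We also identify
the limit of the ratio for a fixed perturbation and possibly unbounded
summands, provided that one of the perturbed sums has a density and a finite
Poincar\'{e} constant.
\end{abstract}

\section{Introduction and results}

Convergence of the Poincar\'{e} constant is a form of the Central Limit
Theorem which is sensitive to every part of a distribution, however little
mass that part carries.

\begin{definition}[Borovkov and Utev]
The Poincar\'{e} constant $R_Y$ of a real random variable $Y$ is the least
$R\in[0,\infty]$ such that
$$\var g(Y)\leq R\,\ep g'(Y)^2$$
for all locally absolutely continuous $g$.
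\end{definition}

We recall from Borovkov and Utev (1984) that $R_{aY+b}=a^2R_Y$, that $R$ is
subadditive over independent sums, and that $R_Y\geq\var Y$, with equality
exactly for normal $Y$. If $R_Y$ is finite, so are all moments of $Y$.

Throughout, $X,X_1,X_2,\ldots$ are IID with mean $\mu$, variance
$\sigma^2\in(0,\infty)$ and characteristic function $\chi$, and
$S_n=X_1+\cdots+X_n$. The span $h$ is the largest number such that $X$ is
concentrated on a translate of $h\zz$, with $h=0$ for non-lattice $X$. We
write $Z_\tau$ for an independent $N(0,\tau)$ variable, $\phi_\tau$ for its
density, and $\phi=\phi_1$.

Johnson (2003) proves two results about $R$. The first bounds $R_{X+Z_\tau}$
when $X$ takes finitely many values, in which case $R_X$ itself is infinite.
The second quantifies the convergence $R_{S_n}/n\sigma^2\to1$, due to Utev
(1992), when $R_X$ and the Fisher information are finite. Together they
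suggest a question: how much noise must be added to $S_n$ for its Poincar\'{e}
constant to converge? Smoothing each summand uses a total variance of order
$n$. We show that the critical order is typically $1/\log n$ for discrete
bounded summands, and so we put
$$Y_n=S_n+Z_{c/\log n},\qquad c>0 .$$

\begin{example}\label{ex:root}
Let $X$ take the values $0,1,\sqrt2$, with any positive probabilities. If
$c>3/2-\sqrt2$ then $R_{Y_n}/n\sigma^2\to1$. If $c<3/2-\sqrt2$ then
$$R_{Y_n}=n^{(1-2c)^2/8c+o(1)},$$
and the exponent exceeds 1. In both cases the density of the standardised
$Y_n$ converges uniformly to $\phi$.
\end{example}

The example follows from the results below and Lemma \ref{lem:llt}. In
general the exponent is the value of an optimisation problem.

\begin{definition}\label{def:move}
Let $A\subset[0,\infty)$ be a compact set containing 0, and let $\beta\geq0$.
A $\beta$-move is a finitely supported function $m:A\setminus\{0\}\to\zz$ such
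that $m(a)\geq0$ whenever $\beta a\geq1$. Its length and gain are
$$\ell(m)=\sum_a m(a)a,\qquad w_\beta(m)=\sum_a m(a)\min(1,\beta a).$$
Taking the infimum over $\beta$-moves, set
$$\Gamma_{\beta,c}(t)=\inf_m\left(\frac{(t-\ell(m))^2}{2c}-w_\beta(m)\right),
\qquad \gamma_A(c)=\sup_{\beta\geq0,\ t\geq0}\Gamma_{\beta,c}(t).$$
For bounded $X$ with support $\Sigma$, let $A_-=\Sigma-\min\Sigma$ and
$A_+=\max\Sigma-\Sigma$, and define
$$\gamma(c)=\max\big(\gamma_{A_-}(c),\gamma_{A_+}(c)\big),\qquad
c_*=\inf\{c>0:\gamma(c)<1\}.$$
\end{definition}

To interpret this, think of a point in the lower tail of $S_n$ where the value
$a$ occurs about $n^{1-\beta a}$ times. Changing one summand from 0 to $a$
multiplies the probability by about $n^{\min(1,\beta a)}$, and the reverse
change is available when $\beta a<1$. To travel a distance $t$ we make such
changes, and the noise covers the remaining distance $x$ at a cost of
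$n^{-x^2/2c}$.

\begin{theorem}\label{thm:growth}
If $X$ is bounded, then for every $c>0$:
$$\lim_{n\to\infty}\frac{\log R_{Y_n}}{\log n}
=\max\left(1+\frac{h^2}{8c},\ \gamma(c)\right).$$
\end{theorem}
\begin{proof} See Section \ref{sec:growth}. \end{proof}

For convergence we need the condition
\begin{equation}\label{eq:dio}
\xi^{-2}\log\big(1-|\chi(\xi)|\big)\to0\quad\mbox{as }\xi\to\infty .
\end{equation}
This excludes lattice variables, but is much weaker than Cram\'{e}r's
condition $\limsup|\chi(\xi)|<1$. For instance, if $X$ has atoms at $0$, $1$
and an irrational $b$ which is not a Liouville number, then $1-|\chi(\xi)|^2$
is at least a multiple of $2-\cos\xi-\cos b\xi$, and so decays at most
polynomially. Our main result is the following.

\begin{theorem}\label{thm:thresh}
Let $X$ be bounded.
\begin{enumerate}
\item If $c<c_*$ then $\gamma(c)>1$, so that $R_{Y_n}/n\sigma^2$ grows like a
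positive power of $n$.
\item If $c>c_*$ then $R_{Y_n}/n\sigma^2\to1$ if and only if (\ref{eq:dio})
holds.
\end{enumerate}
\end{theorem}
\begin{proof} See Section \ref{sec:conv}. \end{proof}

We do not decide whether convergence holds at $c=c_*$. By subadditivity,
$R_{S_n+Z_\tau}-\tau$ is non-increasing in $\tau$, so the theorem also covers
other noise variances $\tau_n$. The ratio diverges if
$\limsup\tau_n\log n<c_*$. Under (\ref{eq:dio}), it tends to 1 if
$\liminf\tau_n\log n>c_*$ and $\tau_n=o(n)$.

The gaps at the two ends of the support determine $c_*$ to within a factor of
$1.46$.

\begin{proposition}\label{prop:value}
Let $X$ be bounded, and let $d$ be the larger of $\inf(A_-\setminus\{0\})$ and
$\inf(A_+\setminus\{0\})$. Then
$$(3/2-\sqrt2)\,d^2\leq c_*\leq d^2/8 .$$
Neither constant can be improved, even under (\ref{eq:dio}). For the support
$\{0,1,\sqrt2\}$ we have $\gamma(c)=(1-2c)^2/8c$ when $c\leq1/4$, and
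$c_*=3/2-\sqrt2$.
\end{proposition}
\begin{proof} See Section \ref{sec:value}. \end{proof}

Finally we consider a perturbation which does not shrink. Here neither
boundedness nor (\ref{eq:dio}) is needed, and the noise need not be normal.

\begin{theorem}\label{thm:fixed}
Let $W$ be independent of the $X_i$. Suppose that for some $n_0\geq1$ the sum
$S_{n_0}+W$ has a density and a finite Poincar\'{e} constant. Then
$R_{S_n+W}/n\sigma^2\to\kappa$, where $\kappa=1$ if $h=0$. If $h>0$, then $W$
necessarily has a density $f_W$, and
\begin{equation}\label{eq:kappa}
\kappa=\frac1{h^2}\int_0^h\frac{dx}{\theta(x)},\qquad
\theta(x)=\sum_{j\in\zz}f_W(x+jh).
\end{equation}
\end{theorem}
\begin{proof} See Section \ref{sec:fixed}. \end{proof}

By Cauchy--Schwarz, the limit (\ref{eq:kappa}) equals 1 exactly when $W$ is
uniform modulo $h$. In particular, no fixed normal perturbation restores the
limit 1 for a lattice sum.

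The closest earlier result that we know is Example 2 of Courtade (2020), which
gives $R_{S_n+Z_\tau}\leq nR_{X+Z_\tau}$, in any dimension. This bounds the
ratio for fixed $\tau$ without identifying its limit. Bardet, Gozlan, Malrieu
and Zitt (2018) show that $R_{X+Z_\tau}\leq\tau\exp(L^2/\tau)$ when $X$ lies
in an interval of length $L$, so the two results give
$R_{Y_n}=O(n^{1+L^2/c})$. No bound of order $n$ can be obtained in this way if
the support has a gap, since then $R_{X+Z_\tau}\to\infty$ as $\tau\to0$ (see
Chafa\"{\i} and Malrieu (2010) for mixtures with two components).

Bobkov and Marsiglietti (2019a, 2019b) study the density and entropy of
$S_n+W$. For Bernoulli summands, under regularity assumptions, they find the
same uniformity condition on $W$. The expression (\ref{eq:kappa}) is familiar
as the reciprocal of the effective diffusivity in a periodic potential (Lifson
and Jackson (1962)). Such considerations describe the centre of the
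distribution. As Example \ref{ex:root} shows, they do not determine $R$, and
most of our work concerns the tails.

\section{Bounds from the centre and the tails}

We write $C$ for positive constants which do not depend on $n$, and take $n$
large where necessary. Two local limit theorems are used. Put
$x=(y-n\mu)/\sigma\sqrt n$. If $X$ is integer valued with $h=1$, then
uniformly in $y\in\zz$ (Gnedenko and Kolmogorov (1954)):
\begin{equation}\label{eq:gned}
\sigma\sqrt n\,\pr(S_n=y)=\phi(x)+o(1).
\end{equation}
If $h=0$ and $u$ is continuous with compact support, then uniformly in real
$y$ (Stone (1965)):
\begin{equation}\label{eq:stone}
\sigma\sqrt n\,\ep u(y-S_n)=\phi(x)\int u+o(1).
\end{equation}
We also use two inequalities for functions of independent variables (see
Boucheron, Lugosi and Massart (2013)). The Efron--Stein inequality states that
$\var f\leq\sum_i\ep(f-\ep_if)^2$, where $\ep_i$ integrates out the $i$th
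variable. Harris's inequality states that two coordinatewise non-decreasing
functions have non-negative covariance.

\begin{lemma}\label{lem:muck}
Let $Y$ have density $p$.
\begin{enumerate}
\item If $a<b$, then $R_Y\geq\pr(Y\leq a)\pr(Y\geq b)\int_a^b1/p$, whenever
both probabilities are positive.
\item If $p$ is positive and continuous and $g$ vanishes on $[x,\infty)$, then
$$\ep g(Y)^2\leq4\sup_{y<x}\left(\pr(Y\leq y)\int_y^x\frac1p\right)
\ep g'(Y)^2 .$$
\end{enumerate}
\end{lemma}
\begin{proof}
The second part is the weighted Hardy inequality of Muckenhoupt (1972). For
the first, take $g'=1_{[a,b]}/(p+\epsilon)$ and $J=\int g'$. Then
$\ep g'(Y)^2\leq J$ and $\var g(Y)\geq\pr(Y\leq a)\pr(Y\geq b)J^2$. Let
$\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:lattice}
If $h>0$ and $W$ is an independent variable with a density, then
$R_{S_n+W}\geq\kappa n\sigma^2$ for all $n$, with $\kappa$ as in
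(\ref{eq:kappa}).
\end{lemma}
\begin{proof}
Translate $X$ so that it lies in $h\zz$. Take $g'=1/(\theta+\epsilon)$ and
$J=\int_0^hg'$. Then $g(S_n+W)=JS_n/h+g(W)$ has variance at least
$J^2n\sigma^2/h^2$, whereas $\ep g'(S_n+W)^2=\int_0^h\theta g'^2\leq J$. Let
$\epsilon\to0$.
\end{proof}

For the rest of this section $Y_n$ may be any sequence of variables with
densities $p_n$. Let $I_K=[n\mu-K\sigma\sqrt n,\,n\mu+K\sigma\sqrt n]$, and
let $H_n(K)$ be the least constant such that
$\ep g(Y_n)^2\leq H_n(K)\ep g'(Y_n)^2$ for all $g$ vanishing on $I_K$. It is
the larger of the constants $H_n^-(K)$ and $H_n^+(K)$ obtained from functions
supported to the left and to the right of $I_K$.

Given $g$, let $g_0$ be the continuous function which equals $g$ on $I_K$ and
is constant on either side. If $\ep g'(Y_n)^2\leq1$, then
\begin{equation}\label{eq:split}
\sqrt{\var g(Y_n)}\leq\sqrt{\var g_0(Y_n)}+\sqrt{H_n(K)} .
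\end{equation}
Bounding the oscillation of $g_0$ by Cauchy--Schwarz, we deduce that
\begin{equation}\label{eq:crude}
R_{Y_n}\leq2\int_{I_K}\frac1{p_n}+2H_n(K).
\end{equation}
The next lemma is a sharp version of this bound.

\begin{lemma}\label{lem:limit}
Suppose that $(Y_n-n\mu)/\sigma\sqrt n$ has density $q_n$ and converges weakly
to $N(0,1)$. Suppose also that, for some finite $\kappa$,
\begin{align}
&\limsup_n\int_a^b\frac1{q_n}\leq\kappa\int_a^b\frac1\phi
\quad\mbox{for all }a<b,\label{eq:centre}\\
&\lim_{K\to\infty}\limsup_n H_n(K)/n=0.\label{eq:tails}
\end{align}
Then $\limsup R_{Y_n}/n\sigma^2\leq\kappa$.
\end{lemma}
\begin{proof}
We work in the standardised variable. Divide $[-K,K]$ into finitely many
intervals $J_i$ with $r_i=\int_{J_i}1/\phi\leq\epsilon$. Consider $g$ with
$\int g'^2q_n\leq1$ and $g(-K)=0$. For large $n$, not depending on $g$,
(\ref{eq:centre}) and Cauchy--Schwarz show that the squared oscillation of $g$
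on $J_i$ is at most $(\kappa+\epsilon)r_i\int_{J_i}g'^2q_n$.

Let $\tilde g$ agree with $g_0$ at the endpoints of the $J_i$ and outside
$[-K,K]$, with $\tilde g'\phi$ constant on each $J_i$. If $\Delta_i$ is the
increment of $g$ over $J_i$, then
$$\int\tilde g'^2\phi=\sum_i\frac{\Delta_i^2}{r_i}\leq\kappa+\epsilon,\qquad
\sup|g_0-\tilde g|^2\leq(\kappa+\epsilon)\epsilon .$$
Hence $\tilde g$ has variance at most $\kappa+\epsilon$ under $\phi$. The
functions $\tilde g$ lie in a bounded subset of a fixed finite-dimensional
space of bounded continuous functions. Their variances under $q_n$ and under
$\phi$ therefore differ by $o(1)$, uniformly in $g$. Substitute in
(\ref{eq:split}), and let $n\to\infty$, $\epsilon\to0$ and $K\to\infty$ in
turn.
\end{proof}

\section{Value of the critical constant}\label{sec:value}

Let $A$ be $A_-$ or $A_+$. Since
$w_\beta(m)=\beta\ell(m)-\sum_am(a)(\beta a-1)_+$, the quantity minimised in
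Definition \ref{def:move} equals
\begin{equation}\label{eq:square}
\frac{(\ell(m)-t-c\beta)^2}{2c}+\sum_am(a)(\beta a-1)_+
-\beta t-\frac{c\beta^2}2 ,
\end{equation}
and every term of the sum is non-negative.

\begin{lemma}\label{lem:gamma}
The function $\Gamma_{\beta,c}$ is finite and continuous, and
$\sup_{t\geq0}\Gamma_{0,c}(t)=h^2/8c$. Further, $\gamma(c)>1$ for $c<c_*$ and
$\gamma(c)<1$ for $c>c_*$.
\end{lemma}
\begin{proof}
Finiteness follows from (\ref{eq:square}). The function
$\Gamma_{\beta,c}(t)-t^2/2c$ is an infimum of affine functions on the real
line, so it is concave and hence continuous. When $\beta=0$ all gains vanish,
and the lengths form the group generated by $A$. This group is $h\zz$ if $h>0$
and is dense otherwise, which gives the value $h^2/8c$. In particular
$\gamma_A\geq0$.

For $r\geq1$, every $r\beta$-move is a $\beta$-move, and
$w_{r\beta}(m)\leq rw_\beta(m)$ because
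$(r\beta a-1)_+\geq r(\beta a-1)_+$. Thus
$\Gamma_{r\beta,c/r}\geq r\Gamma_{\beta,c}$. It follows that $c\gamma(c)$ is
non-increasing, which implies the last assertion.
\end{proof}

\begin{proof}{\bf of Proposition \ref{prop:value}}
Write $e_a$ for the indicator of a non-zero point $a\in A$. The moves $je_a$
with $j\geq0$ have non-negative gain, so $\gamma_A(c)\leq a^2/8c$. Hence
$c_*\leq d^2/8$.

For the lower bound we may assume that $d>0$, and rescale so that the least
non-zero point of $A$ is $d=1$. We claim that for $\beta\geq1$ and
$c\leq1/2$:
\begin{equation}\label{eq:edge}
\sup_{t\geq0}\Gamma_{\beta,c}(t)=\frac{t_0^2}{2c}=\frac{(1-2c)^2}{8c},
\qquad\mbox{where }t_0=\frac12-c .
\end{equation}
Indeed, a non-zero move has integer gain $j\geq1$ and length at least $j$, and
$$\frac{(j-t_0)^2}{2c}-j=\frac{t_0^2+j^2-j}{2c}.$$
So $\Gamma_{\beta,c}(t_0)=t_0^2/2c$. Conversely, if $t=j+u$ with $j\geq0$ an
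integer and $0\leq u<1$, use the move $je_1$ when $u\leq t_0$ and $(j+1)e_1$
otherwise. This proves (\ref{eq:edge}). Its right side decreases through 1 at
$c=3/2-\sqrt2$, which gives the lower bound.

For the support $\{0,1,\sqrt2\}$, we have
$\gamma_{A_+}(c)\leq(\sqrt2-1)^2/8c$. The same bound holds for $A_-$ when
$\beta<1$, since the moves $j(e_{\sqrt2}-e_1)$, $j\geq0$, are then allowed and
have non-negative gain. For $c\leq1/4$ this bound is smaller than
(\ref{eq:edge}), which therefore equals $\gamma(c)$.

Finally, take the support $\{0,1,b,b+1\}$, where $b\to\infty$ through
algebraic irrationals, and let $\beta=b^{-1/2}$ and $t=1/2$. If a move uses
$b$ or $b+1$, then (\ref{eq:square}) is at least $\sqrt b-1-o(1)$. Otherwise
its length is an integer, and (\ref{eq:square}) is at least $1/8c-o(1)$. Hence
$c_*\to1/8$.
\end{proof}

\section{Growth of $R$ under vanishing noise}\label{sec:growth}

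In this section and the next, $X$ is bounded. We treat the lower tail, since
the upper tail is dealt with by passing to $-X$. Translate $X$ so that its
support is $A=A_-$, with largest point $L$; thus $\mu>0$. Put $\tau=c/\log n$,
so that $Y_n$ has density
$$p(z)=\ep\phi_\tau(z-S_n),\qquad
\phi_\tau(x)=(2\pi\tau)^{-1/2}n^{-x^2/2c}.$$
Let $\pr_\lambda$ be the measure under which the $X_i$ are IID with law
proportional to $e^{-\lambda x}\pr(X\in dx)$, the law of $Z_\tau$ being
unchanged. Note that $\ep_\lambda X$ decreases continuously to 0 as
$\lambda\to\infty$.

\begin{lemma}\label{lem:lower}
For $\beta>0$ and $t\geq0$, we have
$R_{Y_n}\geq n^{\Gamma_{\beta,c}(t)-o(1)}$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the group generated by $A\cap[0,1/\beta)$. If $\Lambda$ is
dense, then $\Gamma_{\beta,c}(t)\leq-\beta t\leq0$ and the claim is trivial.
Otherwise $\Lambda$ is discrete, so $q=\pr(X=0)>0$. Let $\nu_0$ and $\nu_1$ be
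the restrictions of the law of $X$ to $[0,1/\beta)$ and $[1/\beta,\infty)$.
Then $\nu_0$ has finite support.

Choose $s_n$ to maximise $n^{-\beta s}\nu_0^{*n}\{s\}$, and put
$P_n=\nu_0^{*n}\{s_n\}$. Comparison with $s=0$ gives
$n^{-\beta s_n}\geq q^n$, so $s_n=o(n)$. For $x\in\Lambda$ and
$0\leq j\leq n$:
$$q^j\nu_0^{*(n-j)}\{s_n+x\}\leq\nu_0^{*n}\{s_n+x\}\leq n^{\beta x}P_n .$$
Expanding $(\nu_0+\nu_1)^{*n}$, we see that $p(s_n+u)$ is at most
$$P_n\sum_{j\geq0}\frac{q^{-j}}{j!}\int\sum_{x\in\Lambda}n^{j+\beta x}
\phi_\tau(u-x-b_1-\cdots-b_j)\,\nu_1(db_1)\cdots\nu_1(db_j).$$
There is a $\beta$-move with length $x+b_1+\cdots+b_j$ and gain $j+\beta x$,
so each term of the inner sum is at most
$\tau^{-1/2}n^{-\Gamma_{\beta,c}(u)}$. As a function of $x$, these terms are
proportional to a normal density of variance $\tau\leq1$. Their sum is thus at
most $C$ times the largest term, with $C$ depending only on $\Lambda$. Hence
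$$p(s_n+u)\leq CP_n\tau^{-1/2}n^{-\Gamma_{\beta,c}(u)} .$$
Apply Lemma \ref{lem:muck}.1 with $a=s_n+t$ and $b=a+\delta$. We have
$\pr(Y_n\leq a)\geq P_n/2$ and $\pr(Y_n\geq b)\to1$. Since $\delta>0$ is
arbitrary and $\Gamma_{\beta,c}$ is continuous, the result follows.
\end{proof}

For the upper bound we compare the density with the mass of a window. Define
$$Q(z)=\pr(z-L<S_n\leq z),\qquad D(z)=1+\frac{Q(z)}{p(z)},\qquad
x_K=n\mu-K\sigma\sqrt n .$$

\begin{lemma}\label{lem:window}
We have
$$\sup_{z\leq x_2}D(z)\leq n^{\gamma_A(c)+o(1)},\qquad
\sup_{n\mu/2\leq z\leq x_2}D(z)\leq n^{h^2/8c+o(1)} .$$
\end{lemma}
\begin{proof}
It is enough to consider a sequence $z=z_n\leq x_2$ with $Q(z)>0$, and we may
pass to subsequences. By Chebyshev's inequality, $0<\pr(S_n\leq z)\leq1/4$.
Since $\pr_\lambda(S_n\leq z)\to1$ as $\lambda\to\infty$, we can choose
$\lambda=\lambda_n>0$ with $\pr_\lambda(S_n\leq z)=1/2$. Resampling one
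summand changes $S_n$ by at most $L$. So the Efron--Stein inequality for
$1_{\{S_n\leq z\}}$, and Markov's inequality, give
\begin{equation}\label{eq:median}
\pr_\lambda(z-L<S_n\leq z)\geq\frac1{4n},\qquad z\leq2n\ep_\lambda X .
\end{equation}
Assume that $\lambda/\log n\to\beta\in[0,\infty]$. If $z\geq n\mu/2$, then
(\ref{eq:median}) shows that $\lambda$ is bounded, so $\beta=0$. By Lemma
\ref{lem:gamma}, it now suffices to prove that
$Q(z)/p(z)\leq n^{\bar\Gamma+o(1)}$, where
$\bar\Gamma=\sup_{t\geq0}\Gamma_{\beta,c}(t)$ for finite $\beta$, and
$\bar\Gamma=0$ for $\beta=\infty$.

First, suppose that $\beta$ is finite, and fix $\epsilon>0$. By compactness we
can cover $[0,L]$ by finitely many closed intervals $J$, each equipped with a
$\beta$-move $m$ such that
\begin{equation}\label{eq:cover}
(t-\ell(m))^2/2c<w_\beta(m)+\bar\Gamma+\epsilon\quad\mbox{for }t\in J .
\end{equation}
Let $a_1,\ldots,a_k$ be the points used by these moves, and let $a_0=0$. For
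each move write $m_i=m(a_i)$ and $m_0=-\sum_{i\geq1}m_i$, and let $M$ bound
all the sums $\sum_{i\geq0}|m_i|$. Put $u_i=(1-\beta a_i)_+$, so that
$w_\beta(m)=-\sum_{i\geq0}m_iu_i$, and $m_i<0$ only if $u_i>0$.

Choose $\eta>0$ smaller than every positive $u_i$, with $M\eta<\epsilon$. Then
choose $\delta>0$ so that $2\beta\delta<\eta$, the cells
$B_i=(a_i-\delta,a_i+\delta)$ are disjoint, and (\ref{eq:cover}) holds within
distance $M\delta$ of $J$. Each $\pi_i=\pr(X\in B_i)$ is positive, and
$$\pi_ie^{-\lambda(a_i+\delta)}\leq\pr_\lambda(X\in B_i)
\leq\pi_0^{-1}e^{-\lambda(a_i-2\delta)} .$$
Let $N_i$ count the summands in $B_i$. Call $N=(N_0,\ldots,N_k)$ good if
$N_i\leq n^{u_i+\eta}$ for all $i$, and $N_i\geq n^{u_i-\eta}$ whenever
$u_i>0$. By Chernoff's bounds for the binomial distribution,
$\pr_\lambda(N\mbox{ not good})$ decays faster than every power of $n$. The
likelihood ratio $d\pr/d\pr_\lambda$ varies by a factor of at most
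$e^{\lambda L}=n^{O(1)}$ over the window, so by (\ref{eq:median}):
$$\pr(N\mbox{ not good}\mid z-L<S_n\leq z)
\leq4ne^{\lambda L}\,\pr_\lambda(N\mbox{ not good})\to0 .$$
Hence one of the intervals $J$ satisfies
$\pr(z-S_n\in J,\ N\mbox{ good})\geq Q(z)/C$.

We apply the corresponding move to the counts. For a good vector $r$, the
entries of $r+m$ are non-negative and have the same total as those of $r$, and
\begin{equation}\label{eq:ratio}
\frac{\pr(N=r+m)}{\pr(N=r)}=\prod_{i=0}^k\frac{\pi_i^{m_i}\,r_i!}{(r_i+m_i)!}.
\end{equation}
This is at least
$n^{-\sum m_iu_i-M\eta}/C\geq n^{w_\beta(m)-\epsilon}/C$.
Given $N=r$, the sum $S_n$ is distributed as a sum of independent terms, of
which $r_i$ have the law of $X$ conditioned on $B_i$, and the rest have the
law of $X$ conditioned to avoid the cells. By adding or deleting $|m_i|$ terms
of type $i$, we couple the laws of $S_n$ given $N=r$ and given $N=r+m$, so that
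the second sum minus the first is within $M\delta$ of $\ell(m)$.

Now sum over good $r$. With probability at least
$n^{w_\beta(m)-\epsilon}Q(z)/C$, the point $z-S_n+\ell(m)$ lies within
$M\delta$ of $J$. On that event (\ref{eq:cover}) gives
$\phi_\tau(z-S_n)\geq n^{-w_\beta(m)-\bar\Gamma-\epsilon}$. Thus
$p(z)\geq n^{-\bar\Gamma-2\epsilon}Q(z)/C$, as required.

Second, suppose that $\beta=\infty$. If 0 were isolated in $A$ we would have
$\pr_\lambda(S_n=0)\to1$, contrary to the choice of $\lambda$. So we can find
$a_1\in A$ with $0<a_1^2<2c\epsilon$. Cover $[0,L]$ by intervals
$J=[ja_1,(j+1)a_1]$, with moves $m=je_{a_1}$. Choose $\delta$ so that the two
cells are disjoint and $(t-\ell(m))^2/2c<\epsilon$ within $M\delta$ of $J$. By
(\ref{eq:median}), $z=o(n)$, so $S_n\leq z$ forces $N_0\geq n/2$. Since
$N_1\leq n$, the ratio (\ref{eq:ratio}) is then at least $1/C$. The same
coupling gives $p(z)\geq n^{-\epsilon}Q(z)/C$.
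\end{proof}

\begin{lemma}\label{lem:hardy}
There is a constant $C$ such that, for each $K\geq2$ and all large $n$:
$$H_n^-(K)\leq C\sup_{z\leq n\mu/2}D(z)
+\frac{Cn}{K^2}\sup_{n\mu/2\leq z\leq x_K}D(z).$$
\end{lemma}
\begin{proof}
Let $F$ and $G$ be the distribution functions of $S_n$ and $Y_n$. We start
from a size-bias inequality, as in Arratia and Baxendale (2015):
\begin{equation}\label{eq:size}
z_+F(z)\geq n\ep\big(X_n1_{\{S_n\leq z\}}\big)
\geq n\mu\,\pr(S_{n-1}\leq z-L)\geq n\mu F(z-L).
\end{equation}
To transfer it to $G$, write $G(z-L)=\int F(z+x-L)\phi_\tau(x)dx$ and put
$b=L+c/L$. For $x\leq b$ use (\ref{eq:size}), and for $x>b$ use
$\phi_\tau(x)\leq\phi_\tau(x-L)/n$. We obtain
\begin{equation}\label{eq:geom}
G(z-L)\leq(1-\alpha(z))G(z),\qquad\alpha(z)=1-\frac{z_++b+\mu}{n\mu}.
\end{equation}
Here $\alpha$ is non-increasing, and for large $n$ we have
$\alpha(n\mu/2)\geq1/3$ and $\alpha(x_K)\geq K\sigma/(2\mu\sqrt n)$.

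For $x\geq0$, $\pr(Z_\tau\geq x)\leq\sqrt{\pi\tau/2}\,\phi_\tau(x)
\leq\phi_\tau(x)$, and so $G\leq F+p$. Also $\alpha F\leq Q$ by
(\ref{eq:size}). Hence $1/p\leq D/(\alpha G)$ on $(-\infty,x_K]$. If
$y\leq z\leq x\leq x_K$, iterating (\ref{eq:geom}) gives
$G(y)/G(z)\leq(1-\alpha(x))^{\lfloor(z-y)/L\rfloor}$. Therefore, for
$y\leq y'<x\leq x_K$:
$$G(y)\int_{y'}^x\frac1p\leq\frac{L}{\alpha(x)^2}\sup_{y'\leq z\leq x}D(z).$$
Split the integral in Lemma \ref{lem:muck}.2 at $n\mu/2$, and use this bound
with $x=n\mu/2$ and with $x=x_K$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:growth}}
If $h>0$ and $W=Z_\tau$, then $\theta(x)\leq C\phi_\tau(x)$ on $[0,h/2]$. So
Lemma \ref{lem:lattice} gives $R_{Y_n}\geq n^{1+h^2/8c-o(1)}$. For $h=0$ this
bound follows from $R_{Y_n}\geq n\sigma^2$. It covers the case $\beta=0$ in
the definition of $\gamma$, and Lemma \ref{lem:lower}, for $X$ and $-X$,
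covers $\beta>0$. This proves the lower bound.

Conversely, Lemmas \ref{lem:window} and \ref{lem:hardy}, for $X$ and $-X$,
show that
$$H_n(2)\leq n^{\gamma(c)+o(1)}+n^{1+h^2/8c+o(1)} .$$
For fixed $\delta>0$, (\ref{eq:gned}) or (\ref{eq:stone}) gives
$\pr(|S_n-z|\leq h/2+\delta)\geq1/(C\sqrt n)$ for all $z\in I_2$. Hence
$\int_{I_2}1/p\leq Cn^{1+(h/2+\delta)^2/2c}$. Substitute in (\ref{eq:crude})
and let $\delta\to0$.
\end{proof}

\section{Convergence above the threshold}\label{sec:conv}

To obtain the limit 1, we must remove the factor $n^{o(1)}$ from the second
bound of Lemma \ref{lem:window}. We do so by a local limit theorem which is
uniform over bounded tilts. Let $p_\lambda$ be the density of $Y_n$ under
$\pr_\lambda$, and let $\mu_\lambda$ and $\sigma_\lambda^2$ be the
corresponding mean and variance of $X$.

\begin{lemma}\label{lem:llt}
If (\ref{eq:dio}) holds, then for any $c>0$ and $\lambda_0\geq0$, uniformly in
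real $x$ and $\lambda\in[0,\lambda_0]$:
$$\sigma_\lambda\sqrt n\;p_\lambda(n\mu_\lambda+x\sigma_\lambda\sqrt n)
\to\phi(x).$$
\end{lemma}
\begin{proof}
Define $\omega\geq0$ by
$$\omega(\xi)^2=1-|\chi(\xi)|^2=\tfrac12\ep\big|e^{i\xi(X_1-X_2)}-1\big|^2 .$$
Then $\omega$ is even and subadditive. The tilted law of $X$ dominates
$e^{-\lambda_0L}$ times the original law, so its characteristic function
satisfies $|\chi_\lambda|^n\leq\exp(-bn\omega^2)$ for a fixed $b>0$.

By (\ref{eq:dio}), $X$ is non-lattice, so $\omega$ vanishes only at 0, and
$\omega(\xi)\geq|\xi|/C$ on $[-1,1]$. The characteristic functions of the
standardised sums converge pointwise to that of $N(0,1)$, uniformly in
$\lambda$, since $X$ is bounded and $\sigma_\lambda$ is bounded below. By
Fourier inversion and dominated convergence, it remains to show that
\begin{equation}\label{eq:high}
\sqrt n\int_1^\infty\exp\big(-bn\omega(\xi)^2-\tau\xi^2/2\big)\,d\xi\to0 .
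\end{equation}
For each fixed $B$, (\ref{eq:dio}) gives $\omega^2\geq n^{-1/2}$ on
$[1,B\sqrt{\log n}]$ for large $n$. So we can choose $T=T_n\leq\log n$ such
that $\tau T^2\to\infty$ and $\omega^2\geq n^{-1/2}$ on $[1,T]$. The
contribution of $[1,T]$ to (\ref{eq:high}) tends to zero.

Let $\xi_j$ minimise $\omega$ on $[jT,(j+1)T]$. On this interval,
subadditivity gives $\omega(\xi-\xi_j)\leq2\omega(\xi)$, so
$$\int_{jT}^{(j+1)T}e^{-bn\omega^2}\leq\int_{-T}^Te^{-bn\omega^2/4}
\leq\frac C{\sqrt n}.$$
The rest of (\ref{eq:high}) is thus at most
$C\sum_{j\geq1}\exp(-\tau j^2T^2/2)$, which tends to zero.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:thresh}}
The first part follows from Lemma \ref{lem:gamma} and Theorem
\ref{thm:growth}.

Suppose that $c>c_*$ and (\ref{eq:dio}) holds. Lemma \ref{lem:llt} with
$\lambda=0$ gives (\ref{eq:centre}) with $\kappa=1$. Choose $\lambda_0$ with
$\mu_{\lambda_0}=\mu/2$. Given $z\in[n\mu/2,n\mu]$, take
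$\lambda\in[0,\lambda_0]$ with $n\mu_\lambda=z$. Completing the square,
$$p(y)=(\ep e^{-\lambda X})^n\,e^{\lambda y+\lambda^2\tau/2}\,
p_\lambda(y+\lambda\tau).$$
So Lemma \ref{lem:llt} gives $p(y)\leq Cp(z)$ for $|y-z|\leq L+1$, uniformly
in $z$. Hence
$$Q(z)\,\pr(|Z_\tau|\leq1)\leq\pr(|Y_n-z|\leq L+1)\leq Cp(z),$$
and $D$ is bounded on $[n\mu/2,n\mu]$. By Lemmas \ref{lem:window} and
\ref{lem:hardy}, for $X$ and $-X$:
$$H_n(K)\leq n^{\gamma(c)+o(1)}+Cn/K^2 .$$
Since $\gamma(c)<1$, (\ref{eq:tails}) holds. Lemma \ref{lem:limit} and the
bound $R_{Y_n}\geq n\sigma^2$ show that $R_{Y_n}/n\sigma^2\to1$.

For the converse, let $\xi\geq1$, write $\ep e^{i\xi Y_n}=\rho e^{is}$ with
$\rho\geq0$, and take $g(y)=y-(\rho/\xi)\sin(\xi y-s)$. Then
$\ep g'(Y_n)^2\leq1-\rho^2$ and $|g(y)-y|\leq1$, so
$$R_{Y_n}\geq\frac{(\sigma\sqrt n-1)^2}{1-\rho^2},\qquad
\rho=|\chi(\xi)|^n\exp\left(-\frac{c\xi^2}{2\log n}\right).$$
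If (\ref{eq:dio}) fails, there are $\epsilon>0$ and $\xi_j\to\infty$ with
$1-|\chi(\xi_j)|\leq\exp(-\epsilon\xi_j^2)$. Taking $\xi=\xi_j$ and
$n=\lfloor\exp(\epsilon\xi_j^2)\rfloor$, we find that
$\liminf\rho\geq\exp(-1-c/2\epsilon)>0$. So the ratio does not tend to 1.
\end{proof}

\section{Convergence for a fixed perturbation}\label{sec:fixed}

We now take $Y_n=S_n+W$, under the assumptions of Theorem \ref{thm:fixed}. Let
$V=S_{n_0}+W$ have density $v$ and Poincar\'{e} constant $R$. Since $V$ has
moments of all orders, so do $X$ and $W$, and we may assume that $\ep W=0$. We
check the two conditions of Lemma \ref{lem:limit}.

\begin{lemma}\label{lem:fixcentre}
Condition (\ref{eq:centre}) holds, with $\kappa$ finite and as in Theorem
\ref{thm:fixed}.
\end{lemma}
\begin{proof}
Let $I$ be the interior of the convex hull of the support of $V$. By Lemma
\ref{lem:muck}.1, $1/v$ is locally integrable on $I$. Writing $S=Y_n-V$ and
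$y=n\mu+x\sigma\sqrt n$, we have $q_n(x)=\sigma\sqrt n\,\ep v(y-S)$.

Suppose first that $h>0$. Then $S_{n_0}$ has an atom, so $W$ has a density.
We may take $X$ integer valued with $h=1$. The periodic functions
$\theta_M(y)=\sum_j(v1_{[-M,M]})(y+j)$ increase to $\theta$. The interval $I$
has length greater than 1, so $\int_0^11/\theta_M$ is finite for large $M$,
and decreases to $\kappa$. By (\ref{eq:gned}),
$q_n(x)\geq(1-o(1))\phi(x)\theta_M(y)$ uniformly on $[a,b]$. Averaging over
periods,
$$\limsup_n\int_a^b\frac1{q_n}\leq\int_0^1\frac1{\theta_M}\int_a^b\frac1\phi,$$
and we let $M\to\infty$.

If $h=0$, take a non-zero continuous $u\geq0$ with compact support in $I$. Let
$V'$ be independent of $S$ with density proportional to $u^2/v$, and let
$\tilde q_n$ be the density of $(S+V'-n\mu)/\sigma\sqrt n$. By
Cauchy--Schwarz, for almost every $x$:
$$\big(\sigma\sqrt n\,\ep u(y-S)\big)^2
\leq q_n(x)\,\tilde q_n(x)\int_I\frac{u^2}v .$$
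By (\ref{eq:stone}), the left side tends uniformly to $\phi(x)^2(\int u)^2$.
By the Central Limit Theorem, $\int_a^b\tilde q_n/\phi^2\to\int_a^b1/\phi$.
So (\ref{eq:centre}) holds with the constant $(\int u^2/v)/(\int u)^2$.
Since $dx/v$ is a locally finite measure on $I$, we can let $u\to v$ in
$L^2(I,dx/v)$. The numerator and denominator then both tend to 1.
\end{proof}

\begin{lemma}\label{lem:fixtails}
Condition (\ref{eq:tails}) holds.
\end{lemma}
\begin{proof}
We may assume that $\mu=0$, and consider only $H_n^+(K)$, with $K\geq1$. Let
$g$ vanish on $(-\infty,K\sigma\sqrt n]$. Replacing $g'$ by $|g'|$ and
truncating, we may take $g$ bounded and non-decreasing. Put
$$f=g(Y_n),\quad M=n^{1/3},\quad\tilde f=g(Y_n-M),\quad
\mathcal E=\ep g'(Y_n)^2,$$
and write $\|\cdot\|$ for the $L^2$ norm. Constants will not depend on $g$ or
$K$. Each of the summands $W,X_1,\ldots,X_n$ belongs to a subsum distributed
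as $V$. Applying the Poincar\'{e} inequality to this subsum, with the other
variables fixed, gives
\begin{equation}\label{eq:infl}
\|f-\ep_if\|^2\leq R\mathcal E,\qquad 1\leq i\leq n .
\end{equation}

First, we compare $f$ with $\tilde f$. Let $k=\lceil M^2\rceil$, let $S_k'$ be
an independent copy of $S_k$, and put $f^*=g(Y_n-S_k+S_k')$. By Efron--Stein
and (\ref{eq:infl}), $\|f-f^*\|^2\leq2kR\mathcal E$. The event
$E=\{S_k\geq0,\ S_k'\leq-M\}$ has probability at least $1/C$, and on it
$f\leq\tilde f+|f-f^*|$. Harris's inequality gives
$\ep f^21_E\geq\pr(E)\|f\|^2$, so
\begin{equation}\label{eq:one}
\|f\|^2\leq C\|\tilde f\|^2+CM^2\mathcal E .
\end{equation}

Second, we discard large summands. If $a$ is at least the median of $V$, then
Lemma \ref{lem:muck}.1 and the bound $\int_a^{a+s}1/v\geq s^2/\pr(V>a)$ give
$\pr(V>a+s)\leq2Rs^{-2}\pr(V>a)$. Using this twice with $s=M/2$, and
integrating over level sets, we find that for every non-decreasing
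$\psi\geq0$:
$$\ep\,\psi(V-M)1_{\{V>2M\}}\leq CM^{-4}\,\ep\psi(V).$$
Let $\zeta$ be one of the $n+1$ summands, and let $V_\zeta$ be a subsum which
contains it, made up of $W$ and $n_0$ of the $X_i$. Since $V_\zeta-\zeta$ has
mean zero, $\pr(V_\zeta-\zeta\geq0)\geq1/C$. Apply Harris's inequality given
$\zeta$, and then the last display given $Y_n-V_\zeta$:
$$\ep\tilde f^21_{\{\zeta>2M\}}\leq C\,\ep\tilde f^21_{\{V_\zeta>2M\}}
\leq CM^{-4}\|f\|^2 .$$
So, if $B$ is the event that no summand exceeds $2M$,
\begin{equation}\label{eq:two}
\|\tilde f\|^2\leq\ep f^21_B+CnM^{-4}\|f\|^2 .
\end{equation}

Third, we bound $\ep f^21_B$. Let $X_i^*=\min(X_i,2M)$ and $T=\sum_iX_i^*$.
Write $f=\ep_if+(f-\ep_if)$ and expand the square. Since $\ep X_i^*\leq0$ and
$X_i^*$ is independent of $\ep_if$, (\ref{eq:infl}) gives
$$\ep X_i^*f^2\leq2\sigma\|f\|\sqrt{R\mathcal E}+2MR\mathcal E .$$
The negative part $T_-$ is a non-increasing function of the summands, and
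$\ep T_-\leq\sigma\sqrt n+n\ep(X-2M)_+\leq C\sqrt n$, since $X$ has a third
moment. By Harris's inequality, $\ep T_-f^2\leq C\sqrt n\|f\|^2$. Adding these
bounds,
$$\ep T_+f^2\leq C\sqrt n\,\big(\|f\|^2+n\mathcal E\big).$$
On $B\cap\{f>0\}$ we have $T=Y_n-W\geq K\sigma\sqrt n/2$ for large $n$. Hence
\begin{equation}\label{eq:three}
\ep f^21_B\leq\frac CK\big(\|f\|^2+n\mathcal E\big).
\end{equation}

Combining (\ref{eq:one}), (\ref{eq:two}) and (\ref{eq:three}):
$$\|f\|^2\leq C\big(K^{-1}+n^{-1/3}\big)\big(\|f\|^2+n\mathcal E\big).$$
For large $K$ and $n$, this rearranges to give
$H_n^+(K)\leq Cn(K^{-1}+n^{-1/3})$.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:fixed}}
Lemmas \ref{lem:limit}, \ref{lem:fixcentre} and \ref{lem:fixtails} give
$\limsup R_{S_n+W}/n\sigma^2\leq\kappa$. The reverse bound is Lemma
\ref{lem:lattice} when $h>0$, and follows from $R_{S_n+W}\geq n\sigma^2$ when
$h=0$.
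\end{proof}

\end{document}
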